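\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Beating Multinomial Subset Routing Takes $K^{\Theta(\sqrt M)}$ Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multinomial subset routing forms a team from $M$ independent draws among $K$ experts. It uses $K$ parameters, makes every sum-max reward concave, and guarantees a fraction $1-1/e$ of the optimum under upper activation constraints. We ask how many parameters any concave formulation needs to guarantee more. The convex parameter set, the sampler and the concave reward surrogate may be arbitrary, and computation is free. For $K\ge M^2$, the least dimension is exactly $K$ for every positive ratio up to $1-1/e$, is $K^{\Theta(\sqrt M)}$ for every fixed ratio strictly between $1-1/e$ and $1$, and is $K^{\Theta(M)}$ for ratio $1$. For $K\ge M^3$, the barrier at $1-1/e$ persists without operational constraints, which gives an unconditional dimension lower bound for concave formulations of maximum coverage. We also show that, in low dimension, concavity of the expected reward forces the nonlinear activation law of multinomial sampling.
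\end{abstract}

\section{Introduction}

This paper concerns the ways of drawing a team of experts that can be tuned by convex optimization. In the Multinomial Subset Routing model of Zhou and Huang \cite{ZH}, a team consists of the distinct outcomes of $M$ draws from a distribution $q$. Expected sum-max rewards are then concave in $q$, so mirror descent applies. However, repeated draws are wasted, and expert $i$ is activated with probability $1-(1-q_i)^M$. Zhou and Huang show that replacing this probability by $Mq_i$ in upper constraints retains a fraction $1-1/e$ of the reward. They suggest other ways of generating subsets as future work.

\paragraph{A motivating example.}
Suppose that a task needs $100$ skills, each held by a different worker. One hundred uniform draws from those workers supply about $63$ skills. A platform could try to avoid the repetitions by learning how often each pair or triple of workers should serve together, or by learning some other feature vector of teams. It would like to supply $70$ skills and still have a concave learning problem, whatever the skills turn out to be. How long must the feature vector be?

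We call any such design a \textbf{concave routing scheme}. It has a convex parameter set, a sampler, concave lower bounds on rewards, and convex upper bounds on activation probabilities. The scheme is fixed before the rewards are known, as is natural in online learning. Its only cost is its dimension.

Existing lower bounds do not determine this cost. Hardness of approximation \cite{Feige} concerns efficient computation. Extension complexity \cite{BFPS,CLRS} measures the description of the convex set. Approximate rank \cite{Razborov,Sherstov} applies to linear surrogates, and the multinomial scheme shows that concave ones can be far more economical.

A lower bound has to overcome two difficulties. An arbitrary parametrization need not resemble a list of low-order inclusion probabilities. Moreover, pairwise probabilities already detect the usual $1-1/e$ gap example, in which a team either meets a set exactly once or meets it a Poisson number of times. We handle the first difficulty by labelling the experts at random. For the second, we add rare, large clusters to the teams. The clusters occupy a small fraction of the seats, yet they hide the difference from all moments of order up to a small multiple of $\sqrt M$.

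We obtain four results. First, we determine the least dimension for every fixed ratio, up to a constant in the exponent when $K\ge M^2$ (Theorem~\ref{thm:main}). Second, we show that the multinomial activation law is asymptotically optimal in low dimension (Corollary~\ref{cor:law}). Third, we prove the $1-1/e$ barrier for plain maximum coverage, where it also limits the linearization frameworks used for approximation regret (Corollary~\ref{cor:plain}). Finally, we show that a sampler which always fills all $M$ seats and has concave expected rewards needs $K^{\Omega(M)}$ parameters for any constant ratio, when $K\ge M^2$ and $M$ is large (Proposition~\ref{prop:full}).

\section{Related Work}

\paragraph{Concave sampling and linearization.}
Rounding rules with concave expected value were introduced by Dughmi, Roughgarden and Yan \cite{DRY}. Dughmi \cite{Dughmi} proved concavity and the ratio $1-1/e$ for the multinomial rule. Pasteris et al.\ \cite{PRVC} used this rule for sum-max bandits, and \cite{ZH} added operational constraints. Pipage rounding \cite{AS} attains the same ratio through a concave lower bound. Recent submodular bandit algorithms reach $1-1/e$ through auxiliary potentials \cite{NT} or through linearizations \cite{QA} in the sense of \cite{PA}. These works construct particular formulations, and we bound what any formulation of a given dimension can do.

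\paragraph{Lower bounds for convex formulations.}
Results on extended formulations \cite{BFPS,CLRS,BI} count inequalities or the order of a semidefinite constraint. Our model leaves both unrestricted. The closest work is by Feldman, Perkins and Vempala \cite{FPV} and Feldman, Guzm\'an and Vempala \cite{FGV}, who bound the dimension of convex relaxations of constraint satisfaction through statistical queries. For clauses of fixed arity, their exponential bounds assume bounded radius and Lipschitz constant. Some such assumption is necessary there, since fixed arity permits an exact formulation of polynomial dimension. Convex calibration dimension \cite{RA} concerns surrogates with no approximation loss. Chornomaz, Moran and Waknine \cite{CMW} bound the dimension of reductions to convex optimization by the VC and dual VC dimensions, which are at most $K$ for coverage. We know of no earlier superpolynomial lower bound in our model for any fixed ratio below one.

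\paragraph{The polynomial method.}
Our upper bound for ratios near one is an application of Linial and Nisan's approximate inclusion--exclusion \cite{LN}. Lemma~\ref{lem:bits} is a variant of the dual polynomial for OR \cite{Spalek}, read as a pair of locally indistinguishable laws \cite{BIVW}. Dual polynomials with decaying tails appear in \cite{BT}. Our random labelling follows the idea of the pattern matrix method \cite{Sherstov}. The main new step is Lemma~\ref{lem:laws}, which makes the laws for all sets of a tight gap instance indistinguishable from one common law.

\section{Problem Setup}

Fix $2\le M\le K$. A \emph{team} is a subset of $[K]$ with at most $M$ members. For nonempty $D\subseteq[K]$, write $\chi_D(A)=\mathbf 1\{A\cap D\ne\emptyset\}$.

\paragraph{Sum-max reward.}
Rewards have the form $r(A)=\sum_k\max_{i\in A}V_{k,i}$ with $V\ge0$ and $r(\emptyset)=0$. Splitting each row into level sets shows that these are exactly the functions $r=\sum_Dw_D\chi_D$ with $w\ge0$. The class is closed under time averages, so one reward suffices to describe a hindsight benchmark.

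\paragraph{Concave routing schemes.}
A \emph{scheme of dimension $n$} consists of a compact convex set $Q\subset\R^n$, a law $\mu_\theta$ on teams for each $\theta\in Q$, continuous concave functions $F_D$ on $Q$, and continuous convex functions $L_i$ on $Q$, such that
\begin{equation}\label{eq:scheme}
F_D(\theta)\le \E_{A\sim\mu_\theta}\chi_D(A),
\qquad
\Pr_{A\sim\mu_\theta}(i\in A)\le L_i(\theta).
\end{equation}
It is \emph{exact} if the first inequality is always an equality. In that case the expected reward itself is concave.

The multinomial scheme has $Q=\{q\in\R_+^K:\sum_iq_i\le1\}$, with the remaining mass on an action of zero cost and reward. It is exact, with $F_D(q)=1-(1-\sum_{i\in D}q_i)^M$ and $L_i(q)=Mq_i$.

\paragraph{Benchmark and performance criteria.}
An instance consists of weights $w\ge0$, costs $c_i\in\R_+^d$ and a budget $u\in\R_+^d$, for any $d$. With $\nu$ ranging over laws on teams and $\max\emptyset=-\infty$, set
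\begin{align*}
\OPT&=\max\Bigl\{\E_{S\sim\nu}\,r(S):\ \E_{S\sim\nu}\sum_{i\in S}c_i\le u\Bigr\},\\
\OPT_{\rm sur}&=\max\Bigl\{\sum_Dw_DF_D(\theta):\ \theta\in Q,\ \sum_iL_i(\theta)c_i\le u\Bigr\}.
\end{align*}
A scheme has \emph{ratio $\alpha$} if $\OPT_{\rm sur}\ge\alpha\,\OPT$ on every instance. It has \emph{unconstrained ratio $\alpha$} if this holds whenever all costs are zero. Let $n^\star(\alpha)$ be the least dimension of a scheme with ratio $\alpha$.

\section{Moment Routing}

We first express the ratio as a condition on individual teams, and then construct schemes that satisfy it.

\subsection{Reduction to Anchors}

Call $\theta_S\in Q$ an \emph{$\alpha$-anchor} for a set $S$ if $F_D(\theta_S)\ge\alpha\chi_D(S)$ for every $D$. The anchor has \emph{load $\lambda$} if also $L_i(\theta_S)\le\lambda\mathbf 1\{i\in S\}$ for every $i$.

\begin{lemma}[Anchors]\label{lem:anchor}
A scheme has ratio $\alpha$ if and only if every team has an $\alpha$-anchor of load $1$. It has unconstrained ratio $\alpha$ if and only if every team has an $\alpha$-anchor.
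\end{lemma}

\begin{proof}
Given anchors and a feasible $\nu$, Jensen's inequality shows that $\E_\nu\theta_S$ is feasible for the surrogate program and has value at least $\alpha\E_\nu r$.

Conversely, fix a team $S$, and take $c_i=e_i\in\R^K$ and $u=\mathbf 1_S$. The surrogate feasible set $Q_S$ is nonempty, compact and convex. For every probability vector $w$,
\[
\max_{\theta\in Q_S}\sum_Dw_D\bigl(F_D(\theta)-\alpha\chi_D(S)\bigr)\ge0.
\]
The minimax theorem for continuous concave--convex functions on compact convex sets gives one $\theta_S\in Q_S$ that works for all $w$. In the unconstrained case, use $Q_S=Q$.
\end{proof}

\subsection{Moment Routing Algorithm}

For an integer $b\ge1$, represent a team by $\theta_S=(\mathbf 1\{I\subseteq S\})_{1\le|I|\le b}$. Let $Q_b$ be the convex hull of these vectors, which have at most $K^b$ coordinates. For each $\theta\in Q_b$, fix a law $\nu_\theta$ on teams with $\E_{\nu_\theta}\theta_S=\theta$.

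\medskip
\noindent\textbf{Algorithm 1: Moment Routing.}
\begin{enumerate}
\item \textbf{Input:} $\theta\in Q_b$ and positive integer block sizes $h_1,h_2,\ldots$ with sum $M$.
\item Independently for each block $t$, draw $S\sim\nu_\theta$, pad it to $M$ entries with blanks, and keep a uniformly random set of $h_t$ entries.
\item Route to the union of the experts kept.
\end{enumerate}

A union bound shows that $L_i(\theta)=\theta_{\{i\}}$ satisfies \eqref{eq:scheme}. Blocks of size one give multinomial routing. The next result shows that moments of order $b$ can support blocks of size proportional to $b^2$.

\begin{proposition}[Achievable ratios]\label{prop:upper}
Algorithm 1 gives a scheme of dimension at most $K^b$ with ratio $\tanh^2(b/\sqrt M)$. For $b\le\sqrt M$, it also gives one with ratio
\[
1-\exp\Bigl(-1-\frac{b^2}{160M}\Bigr)\ \ge\ 1-\frac1e+\frac{b^2}{500M}.
\]
\end{proposition}

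These schemes need not be exact, and we make no claim that $\nu_\theta$ can be found efficiently.

\section{Theoretical Guarantees}

We state the main results here and prove them in the appendix.

\subsection{The dimension required for each ratio}

\begin{theorem}[Three regimes]\label{thm:main}
Let $2\le M\le K$.
\begin{enumerate}
\item[(a)] If $0<\alpha\le1-(1-1/M)^M$, then $n^\star(\alpha)=K$.
\item[(b)] For each $\alpha\in(1-1/e,1)$ there are $\kappa_1,\kappa_2>0$, depending only on $\alpha$, with
\[
(2K/M)^{\kappa_1\sqrt M}\ \le\ n^\star(\alpha)\ \le\ K^{\kappa_2\sqrt M}.
\]
\item[(c)] $\binom KM-1\le n^\star(1)\le\sum_{j=1}^M\binom Kj$.
\end{enumerate}
\end{theorem}

For $K\ge M^2$, the three values are $K$, $K^{\Theta(\sqrt M)}$ and $K^{\Theta(M)}$. The substantial part is the lower bound in (b). It follows from an explicit statement that also allows the sampler to use more or fewer experts than the comparison team.

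\begin{theorem}[Dimension lower bound]\label{thm:lower}
Let $f\ge10$, $b\ge1$ and $m$ be integers with $11f^5b^2\le m\le K$. Let $\lambda>0$ and $\alpha>1-e^{-\lambda}+9/f$. Suppose that every $m$-element set has an $\alpha$-anchor in a scheme of dimension $n$.
\begin{enumerate}
\item[(i)] If $\E_{\mu_\theta}|A|\le\lambda m$ on the convex hull of these anchors, then
\[
n\ge\frac1{2m}\Bigl\lfloor\frac K{2fm^2}\Bigr\rfloor^{(b+1)/2}.
\]
\item[(ii)] If these anchors have load $\lambda$, then
\[
n\ge\frac1{2m}\Bigl\lfloor\frac K{2f^3m}\Bigr\rfloor^{(b+1)/2}.
\]
\end{enumerate}
\end{theorem}

\subsection{The activation law}

\begin{corollary}\label{cor:law}
For every $\varepsilon\in(0,1)$ there are $\kappa,M_0>0$ with the following property. Let $M_0\le M'\le K$ and $\lambda>0$. If every set of at most $M'$ experts has a $(1-e^{-\lambda}+\varepsilon)$-anchor of load $\lambda$, then
\[
n\ge(2K/M')^{\kappa\sqrt{M'}}.
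\]
\end{corollary}

In an exact scheme, an $\alpha$-anchor for $S$ is simply a parameter that activates each member of $S$ with probability at least $\alpha$. Below the stated dimension, a surrogate charge of $\lambda$ per member therefore cannot guarantee activation $1-e^{-\lambda}+\varepsilon$. Multinomial routing guarantees $1-(1-\lambda/M)^M\ge1-e^{-\lambda}$ whenever $\lambda M'\le M$. In particular, for fixed $\lambda\in(0,1]$ and large $M'$, no exact scheme of polynomial dimension has affine activation probabilities that realize all vectors $\lambda\mathbf 1_S$ with $|S|\le M'$.

\begin{remark}[The multinomial benchmark]
The benchmark $\OPT_{\rm ori}$ of \cite{ZH} restricts $\nu$ to multinomial laws. The lower bound in Theorem~\ref{thm:main}(b) also holds, for large $M$, if we only require $\OPT_{\rm sur}\ge\alpha\,\OPT_{\rm ori}$. Choose $\beta\ge1$ with $\alpha(1-e^{-\beta})>1-1/e$. For $|S|\le M/\beta$, the vector $q=\beta\mathbf 1_S/M$ activates only members of $S$, each with probability at least $1-e^{-\beta}$. The proof of Lemma~\ref{lem:anchor} then gives $\alpha(1-e^{-\beta})$-anchors of load $1$. Apply Corollary~\ref{cor:law} with $M'=\lfloor M/\beta\rfloor$.
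\end{remark}

\subsection{Routing without operational constraints}

\begin{corollary}[Maximum coverage]\label{cor:plain}
Let $K\ge M^3$ and let $b$ be a positive integer. If a scheme of dimension at most $K^b$ has unconstrained ratio $\alpha$, then
\[
\alpha\le1-\frac1e+44\Bigl(\frac{b^2}M\Bigr)^{1/5}.
\]
\end{corollary}

Combined with Proposition~\ref{prop:upper}, this shows that the best ratio in dimension $K^b$ tends to $1-1/e$ if and only if $b=o(\sqrt M)$.

\begin{remark}[Linearizations]
The frameworks of \cite{PA,QA} do not require a concave objective. They use a convex set in $\R^n$, a random team $A(\theta)$, points $\theta_S$ and vector fields $v_r$ satisfying
\[
\alpha r(S)-\E\,r(A(\theta))\le\langle\theta_S-\theta,\,v_r(\theta)\rangle
\]
for all rewards, teams and parameters. Corollary~\ref{cor:plain} applies whenever the reward class contains every $\chi_D$. Indeed, on the convex hull of the $\theta_S$, put $L_i=1$ and
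\[
F_D(\theta)=\alpha\max\{\E_\nu\chi_D(S):\E_\nu\theta_S=\theta\}.
\]
This function is concave and polyhedral, and each $\theta_S$ is an $\alpha$-anchor. Averaging the linearization inequality over $\nu$ cancels its right side and gives \eqref{eq:scheme}.
\end{remark}

\subsection{Sampling without replacement}

One might remove repetitions altogether. For exact schemes, this is more expensive still.

\begin{proposition}[Full teams]\label{prop:full}
If an exact scheme always selects exactly $M$ experts and has unconstrained ratio $\alpha>0$, then
\[
n+1\ge\frac\alpha2\Bigl(\frac{\alpha K}{2eM}\Bigr)^{\alpha M/2}.
\]
\end{proposition}

\section{Conclusion}

The multinomial scheme has the least dimension that permits any positive ratio. As $M$ grows, no scheme of polynomial dimension improves on its ratio by a constant. At dimension $K^{\Theta(\sqrt M)}$, every fixed ratio below one becomes attainable.

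These bounds concern parametrizations fixed before the rewards. They are not regret lower bounds for arbitrary learners. Two questions remain open. The gain over $1-1/e$ in dimension $K^b$ is located only between the orders $b^2/M$ and $(b^2/M)^{1/5}$. Also, our lower bounds cover exact schemes, but we do not know whether exact schemes attain the upper bound in Theorem~\ref{thm:main}(b).

\appendix

\section{Auxiliary Lemmas}

Two laws on a product space are \emph{$b$-equivalent} if they have the same marginal on every set of at most $b$ coordinates. We write $T_b$ for the Chebyshev polynomial, so that $T_b(\cos v)=\cos bv$.

\subsection{A small gap instance}

\begin{lemma}\label{lem:gap}
Let $f\ge2$ and $g\ge f^2$ be integers, and put $k=fg$ and $J=f^3g$. There are $f$-element sets $C_1,\dots,C_J\subseteq[k]$ such that
\[
\frac1J\sum_{j=1}^J\chi_{C_j}(B)\le1-e^{-|B|/g}+\frac3f
\qquad\text{for all }B\subseteq[k].
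\]
\end{lemma}

\begin{proof}
Choose the sets independently and uniformly. Fix $B$ and let $x=|B|/g\le f$. A sequence of $f$ independent uniform elements misses $B$ with probability
\[
(1-x/f)^f\ge e^{-x}(1-x^2/f^2)^f\ge e^{-x}-x^2e^{-x}/f\ge e^{-x}-1/f.
\]
It has a repetition with probability at most $f^2/(2k)\le1/f$. Hence $\E\chi_{C_j}(B)\le1-e^{-x}+2/f$. By Hoeffding's inequality, the claim fails for $B$ with probability at most $e^{-2J/f^2}=e^{-2k}$. A union bound over the $2^k$ choices of $B$ finishes the proof.
\end{proof}

\subsection{Moment matching with rare clusters}

\begin{lemma}\label{lem:bits}
Let $b,m$ be positive integers with $\tau:=b^2/m\le1/8$, and put $p=1/m$. There are a finitely supported random variable $\xi\in[0,1]$ and a law $\pi$ on $\{0,1\}^m$ such that
\[
\E\xi\le11\tau/m,\qquad \pi(0^m)\le11\tau,
\]
and $\pi$ is $b$-equivalent to the law of $m$ bits that, given $\xi$, are independent with mean $p+(1-p)\xi$.
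\end{lemma}

\begin{proof}
\textbf{Step 1: a polynomial identity.}
Let $R(s)=T_b(1-2s)$. Then $R(0)=1$ and $R'(0)=-2b^2$. For $j\in[b]$, its roots satisfy
\[
s_j=\sin^2\frac{(2j-1)\pi}{4b}\ge\frac{(2j-1)^2}{4b^2}\ge2p,
\qquad
|R'(s_j)|=\frac b{\sqrt{s_j(1-s_j)}}\ge\frac b{\sqrt{s_j}}.
\]
In particular, $R(p)>0$. For a polynomial $U$ of degree at most $b$, the function $p^2U(s)/(s^2(s-p)R(s))$ is $O(|s|^{-3})$ at infinity. Its residues sum to zero, which gives
\begin{equation}\label{eq:residue}
\frac{U(p)}{R(p)}+\sum_{j=1}^b\omega_jU(s_j)=U(0)+pU'(0)+2\tau U(0),
\qquad
\omega_j=\frac{p^2}{s_j^2(s_j-p)R'(s_j)}.
\end{equation}

\textbf{Step 2: the weights are small.}
The bounds on the roots give
\[
\sum_j|\omega_j|(s_j-p)\le\sum_j\frac{p^2}{b\,s_j^{3/2}}
\le8p^2b^2\sum_{j\ge1}(2j-1)^{-3}\le9p\tau.
\]
Since $s_j-p\ge1/(8b^2)$, we also have $\sum_j|\omega_j|\le72\tau^2\le9\tau$.

\textbf{Step 3: the two laws.}
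Let $\mathcal B_s$ be the law of $m$ independent bits of mean $s$. Let $\mathcal U$ be uniform on strings with exactly one nonzero bit. Define the positive measures
\[
\Pi_0=\frac{\mathcal B_p}{R(p)}+\sum_{\omega_j>0}\omega_j\mathcal B_{s_j},
\qquad
\Pi_1=\mathcal U+2\tau\mathcal B_0+\sum_{\omega_j<0}|\omega_j|\mathcal B_{s_j}.
\]
Take $U(s)=s^a$ with $0\le a\le b$. A product of $a$ distinct bits has mean $U(s)$ under $\mathcal B_s$ and mean $U(0)+pU'(0)$ under $\mathcal U$. By \eqref{eq:residue}, $\Pi_0$ and $\Pi_1$ have the same moments through order $b$. Their common mass $Z$ lies in $[1,1+11\tau]$.

Put $\pi=\Pi_1/Z$, so that $\pi(0^m)\le1-1/Z\le11\tau$. The law $\Pi_0/Z$ is a mixture of the $\mathcal B_s$ with $s\in[p,1]$ and $\E(s-p)\le9p\tau$. Set $\xi=(s-p)/(1-p)$ and use $p\le1/8$.
\end{proof}

\subsection{One common law for all sets}

\begin{lemma}\label{lem:laws}
In the setting of Lemma~\ref{lem:gap}, let $m\ge\max\{g,11f^5b^2\}$ and $\delta=1/f$. There are laws $\nu_0,\nu_1,\dots,\nu_J$ on $\{0,1,\dots,k\}^m$ such that:
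\begin{enumerate}
\item[(1)] each $\nu_j$ is $b$-equivalent to $\nu_0$;
\item[(2)] for $j\ge1$, some coordinate lies in $C_j$ with $\nu_j$-probability at least $1-3\delta$;
\item[(3)] under $\nu_0$, the expected number of nonzero coordinates is at most $(1+\delta)g$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: the common law.}
Let $\sigma$ give mass $1/(fm)$ to each element of $[k]$ and mass $1-g/m$ to $0$. Then $\sigma(C_j)=p=1/m$. Let $\sigma_j$ and $\bar\sigma_j$ be $\sigma$ conditioned on $C_j$ and on its complement. Take independent copies $\xi_1,\dots,\xi_J$ of the variable in Lemma~\ref{lem:bits}. Since $11\tau\le f^{-5}$,
\begin{equation}\label{eq:mass}
\E\sum_j\xi_j\le11f^3g\tau/m\le\delta^2g/m.
\end{equation}
Define the random probability vector
\[
\tilde\sigma=\sigma+(1-\delta)\sum_j\xi_j(\sigma_j-\sigma)
\]
when $(1-\delta)\sum_j\xi_j\le1$, and put $\tilde\sigma=\sigma$ otherwise. Let $\nu_0$ be the law of $m$ conditionally independent draws from $\tilde\sigma$. Since $\tilde\sigma([k])\le g/m+\sum_j\xi_j$, property (3) follows from \eqref{eq:mass}.

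\textbf{Step 2: isolating one set.}
Fix $j$, condition on $(\xi_i)_{i\ne j}$, and put $\zeta=\sum_{i\ne j}\xi_i$. Suppose that $\zeta\le\delta$. Then $(1-\delta)(\zeta+\xi_j)\le1$ for every value of $\xi_j$. With $s=p+(1-p)\xi_j$, we can write
\[
\tilde\sigma=(1-\delta)\bigl(s\sigma_j+(1-s)\bar\sigma_j\bigr)+\delta\sigma',
\]
where
\[
\delta\sigma'=\bigl(\delta-(1-\delta)\zeta\bigr)\sigma+(1-\delta)\sum_{i\ne j}\xi_i\sigma_i.
\]
Here $\sigma'$ is a probability vector that does not depend on $\xi_j$.

We may therefore generate the conditional law of $\nu_0$ as follows. Draw $\xi_j$ and then $m$ independent bits of mean $s$. Process the bits independently. With probability $\delta$, replace a bit by a draw from $\sigma'$. Otherwise, replace a one by a draw from $\sigma_j$ and a zero by a draw from $\bar\sigma_j$.

\textbf{Step 3: replacing the bits.}
Define $\nu_j$ by the same procedure, but draw the bits from $\pi$ when $\zeta\le\delta$. When $\zeta>\delta$, keep the conditional law of $\nu_0$. The processing acts coordinate by coordinate and does not use $\xi_j$, so (1) follows from Lemma~\ref{lem:bits}.

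The output can miss $C_j$ only if $\zeta>\delta$, or all bits are zero, or the first nonzero bit is replaced by a draw from $\sigma'$. Each event has probability at most $\delta$, by \eqref{eq:mass} and Markov's inequality, by Lemma~\ref{lem:bits}, and by construction, respectively. This proves (2).
\end{proof}

\subsection{Random labelling}

Let $X_1,\dots,X_m$ be disjoint pools of size $(k+1)\ell$, and let $X=\prod_tX_t$. Independently in each pool, choose a uniformly random labelling $\phi$ by $\{0,\dots,k\}$ that uses each label $\ell$ times. For a vector-valued function $\psi$ on $X$, let $\psi^\phi(z)$ be its average over the box $\{a\in X:\phi(a_t)=z_t\text{ for all }t\}$.

\begin{lemma}\label{lem:label}
If $\|\psi(a)\|_2\le n$ for all $a$, and $\nu,\nu'$ are fixed $b$-equivalent laws on $\{0,\dots,k\}^m$, then
\[
\E_\phi\bigl\|\E_\nu\psi^\phi-\E_{\nu'}\psi^\phi\bigr\|_2\le2n\,\ell^{-(b+1)/2}.
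\]
\end{lemma}

\begin{proof}
Take the orthogonal Hoeffding decomposition $\psi=\sum_{I\subseteq[m]}\psi_I$ under the uniform law on $X$. Thus $\psi_I$ depends only on the coordinates in $I$ and has mean zero in each of them. The function $\psi_I^\phi$ depends only on $z_I$, so the terms with $|I|\le b$ cancel in the difference. Put $\Psi=\sum_{|I|>b}\psi_I$.

Fix $z$. Draw $\phi$, and then draw $a,a'$ independently and uniformly from the box of $z$. The pairs $(a_t,a'_t)$ are independent across $t$, and $a_t$ is uniform on $X_t$. Given $a_t$, the element $a'_t$ equals $a_t$ with probability $1/\ell$ and is otherwise uniform on the rest of $X_t$. This transition multiplies mean-zero functions by
\[
\varrho=\frac1\ell-\frac{1-1/\ell}{(k+1)\ell-1}=\frac k{(k+1)\ell-1}\in[0,1/\ell].
\]
Consequently,
\[
\E_\phi\|\Psi^\phi(z)\|_2^2=\E\langle\Psi(a),\Psi(a')\rangle
=\sum_{|I|>b}\varrho^{|I|}\,\E\|\psi_I\|_2^2\le n^2\ell^{-(b+1)}.
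\]
The claim follows from the triangle inequality, Cauchy--Schwarz, and $\sum_z|\nu(z)-\nu'(z)|\le2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Take $g=m$ in case (i) and $g=f^2$ in case (ii). Set
\[
k=fg,\qquad \delta=1/f,\qquad \eta=\delta g/m,\qquad \ell=\lfloor K/(2fgm)\rfloor.
\]
Then $\eta\le\delta$ and $\delta\eta\ge1/m$. Also $\alpha\le1$, because $F_D\le1$. Suppose for a contradiction that $n<\ell^{(b+1)/2}/(2m)$. This forces $\ell\ge1$. Take the sets $C_j$ and the laws $\nu_j$ from Lemmas~\ref{lem:gap} and~\ref{lem:laws}.

\textbf{Step 1: normalizing the anchors.}
Since $m(k+1)\ell\le K$, we can choose the pools of Lemma~\ref{lem:label} inside $[K]$. For $a\in X$, let $\psi(a)$ be the anchor of $\{a_1,\dots,a_m\}$. Let $H\subseteq Q$ be the convex hull of these points. By concavity, every $F_D$ is nonnegative on $H$.

John's theorem \cite{John} states that a convex body of dimension $n'$ has an affine image containing the Euclidean unit ball $\mathbb B$ and contained in $n'\mathbb B$. We may therefore choose coordinates on the affine hull of $H$ so that
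\[
\mathbb B\subseteq H\subseteq n\mathbb B.
\]
If $H$ is a point, read $\mathbb B=H=\{0\}$.

\textbf{Step 2: nearly equal parameters.}
Put $y_j=\E_{\nu_j}\psi^\phi\in H$. Lemma~\ref{lem:label} gives $\E_\phi\|y_j-y_0\|_2\le1/m\le\delta\eta$ for every $j$. Fix a labelling for which the average of these distances over $j\in[J]$ is at most $\delta\eta$. Call $j$ \emph{good} if $\|y_j-y_0\|_2\le\eta$. At least $(1-\delta)J$ indices are good. Define
\[
D_j=\phi^{-1}(C_j),\qquad W=\phi^{-1}([k]),\qquad \theta^*=(1-\eta)y_0\in H.
\]

\textbf{Step 3: the surrogate reward is large.}
The point $y_j$ is an average of anchors, and those whose sets meet $D_j$ have total weight at least $1-3\delta$. Hence $F_{D_j}(y_j)\ge\alpha(1-3\delta)$. For good $j$,
\[
\theta^*=(1-\eta)y_j+\eta y',\qquad y'=\frac{1-\eta}\eta(y_0-y_j)\in\mathbb B\subseteq H.
\]
Concavity and nonnegativity give $F_{D_j}(\theta^*)\ge(1-\eta)F_{D_j}(y_j)$. Averaging over $j$ yields
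\begin{equation}\label{eq:large}
\frac1J\sum_jF_{D_j}(\theta^*)\ge\alpha(1-\delta)^2(1-3\delta)\ge\alpha-5\delta.
\end{equation}

\textbf{Step 4: few relevant experts are activated.}
Let $A\sim\mu_{\theta^*}$. We claim that
\begin{equation}\label{eq:few}
\E|A\cap W|\le\lambda g(1+2\delta).
\end{equation}
In case (i), this follows from the hypothesis and $g=m$. In case (ii), the convex function $L_W=\sum_{i\in W}L_i$ satisfies $L_W(\psi(a))\le\lambda|\{t:\phi(a_t)\ne0\}|$. Property (3) of Lemma~\ref{lem:laws} gives $L_W(y_0)\le\lambda g(1+\delta)$. Since $0\in H$, we also have $L_W(0)\le\lambda m$. Thus
\[
\E|A\cap W|\le L_W(\theta^*)\le\lambda g(1+\delta)+\eta\lambda m=\lambda g(1+2\delta).
\]

\textbf{Step 5: the true reward is small.}
The team $A$ meets $D_j$ exactly when $\phi(A\cap W)$ meets $C_j$. By \eqref{eq:scheme}, Lemma~\ref{lem:gap}, Jensen's inequality and \eqref{eq:few},
\[
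\frac1J\sum_jF_{D_j}(\theta^*)\le1-e^{-\lambda(1+2\delta)}+3\delta\le1-e^{-\lambda}+4\delta.
\]
The last inequality uses $2\lambda e^{-\lambda}\le1$. Comparing with \eqref{eq:large} gives $\alpha\le1-e^{-\lambda}+9/f$, a contradiction.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:law} and~\ref{cor:plain}}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
Take
\[
f=\lceil10/\varepsilon\rceil,\qquad
m=\lfloor M'/(4f^3)\rfloor,\qquad
b=\bigl\lfloor\sqrt{m/(11f^5)}\bigr\rfloor.
\]
For $M'$ large in terms of $\varepsilon$, we have $b\ge1$, $b\ge8\kappa\sqrt{M'}$ for some $\kappa=\kappa(\varepsilon)>0$, and $2m\le2^{b/8}$. With $x=2K/M'\ge2$, we have $\lfloor K/(2f^3m)\rfloor\ge\lfloor x\rfloor\ge\sqrt x$. Theorem~\ref{thm:lower}(ii) gives $n\ge x^{b/4}/(2m)\ge x^{b/8}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plain}]
Let $f=\lfloor(M/(1584b^2))^{1/5}\rfloor$, and note that $4<1584^{1/5}<4.4$. If $f\le9$, then $44(b^2/M)^{1/5}>1$ and the claim is trivial. Otherwise, $9/f\le10/(f+1)\le44(b^2/M)^{1/5}$.

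Suppose that $\alpha>1-1/e+9/f$. Lemma~\ref{lem:anchor} supplies anchors. Apply Theorem~\ref{thm:lower}(i) with $m=M$, $\lambda=1$ and $12b$ in place of $b$. Since $f\le M^{1/5}/4$ and $K\ge M^3$,
\[
\lfloor K/(2fM^2)\rfloor\ge\lfloor2K^{4/15}\rfloor\ge K^{4/15}.
\]
Hence $n\ge K^{8b/5}/(2M)>K^b$, because $K^{3/5}\ge M^{9/5}>2M$. This is a contradiction.
\end{proof}

\section{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
\textbf{Step 1: polynomials give linear functions.}
A polynomial $P$ of degree at most $b$ with $P(0)=0$ can be written as $P(x)=\sum_{j=1}^ba_j\binom xj$. Therefore
\[
\Lambda_D(\theta):=\E_{\nu_\theta}P(|S\cap D|)=\sum_{I\subseteq D,\ 1\le|I|\le b}a_{|I|}\theta_I
\]
is linear in $\theta$, and $\Lambda_D(\theta_S)=P(|S\cap D|)$.

\textbf{Step 2: one block.}
Use a single block, so that $\mu_\theta=\nu_\theta$. Put
\[
\Gamma=T_b\Bigl(\frac{M+1}{M-1}\Bigr),\qquad
P(x)=\frac1{\Gamma+1}\Bigl(\Gamma-T_b\Bigl(\frac{M+1-2x}{M-1}\Bigr)\Bigr).
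\]
Then $P(0)=0$. Since $\Gamma=\cosh(2b\operatorname{artanh}(M^{-1/2}))\ge\cosh(2b/\sqrt M)$, every $x\in[1,M]$ satisfies
\[
1\ge P(x)\ge\frac{\Gamma-1}{\Gamma+1}\ge\tanh^2(b/\sqrt M).
\]
Thus $F_D=\Lambda_D$ satisfies \eqref{eq:scheme}, and Lemma~\ref{lem:anchor} gives the first ratio.

\textbf{Step 3: a polynomial for small blocks.}
For $b\le4$, multinomial routing already gives the second ratio, since $(1-1/M)^M\le e^{-1-1/(2M)}$. Assume that $5\le b\le\sqrt M$. Define the Fej\'er polynomial
\[
G(x)=\frac{M\,(1-T_b(1-2x/M))}{2b^2x},
\]
which has degree $b-1$ and satisfies $G(0)=1$. We claim that
\begin{equation}\label{eq:fejer}
0\le G(x)\le\frac1{1+b^2x/(10M)}\qquad(0\le x\le M).
\end{equation}
For $x=M\sin^2v>0$, we have $G(x)=\sin^2(bv)/(b^2\sin^2v)$. If this is nonzero, the identity $b^2\csc^2(bv)=\sum_{j=0}^{b-1}\csc^2(v+j\pi/b)$ gives
\[
\frac1{G(x)}=1+\frac xM\sum_{j=1}^{b-1}\csc^2(v+j\pi/b).
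\]
Two of the $b$ points $v+j\pi/b$ lie within $\pi/b$ of a multiple of $\pi$, and at least one of them has $j\ne0$. The last sum is therefore at least $b^2/\pi^2$, which proves \eqref{eq:fejer}.

Now take $P(x)=1+(x-1)G(x)$. Then $P(0)=0$ and $P\ge1$ on $[1,M]$.

\textbf{Step 4: the contribution of a block.}
Let $h=\lfloor b^2/20\rfloor\ge b^2/40$. Use $\lfloor M/h\rfloor$ blocks of size $h$, and one smaller block if needed. Put $\rho_t=h_t/M$, so that $\rho_t/(1-\rho_t)\le b^2/(10M)$.

Suppose that block $t$ draws a team with $x\ge1$ members in $D$, and let $Y$ count those it keeps. Then $\E Y=\rho_tx$ and $\E Y^2\le\rho_tx+\rho_t^2x(x-1)$. Cauchy--Schwarz and \eqref{eq:fejer} give
\[
\Pr(Y>0)\ge\frac{\rho_tx}{1+\rho_t(x-1)}
=\rho_t\Bigl(1+\frac{x-1}{1+\rho_tx/(1-\rho_t)}\Bigr)\ge\rho_tP(x).
\]
Hence block $t$ meets $D$ with probability at least $\rho_t\Lambda_D(\theta)$.

\textbf{Step 5: combining the blocks.}
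Put $\alpha=1-\prod_t(1-\rho_t)$. The function $y\mapsto1-\prod_t(1-\rho_ty)$ is concave on $[0,1]$ and vanishes at $0$, so it is at least $\alpha y$. By independence of the blocks, $F_D=\alpha\min\{1,\Lambda_D\}$ satisfies \eqref{eq:scheme}. Each $\theta_S$ is an $\alpha$-anchor of load $1$. Finally,
\[
\ln(1-\alpha)\le-1-\frac12\sum_t\rho_t^2\le-1-\frac h{4M}\le-1-\frac{b^2}{160M}.
\]
The last inequality in the proposition follows from $e^{-1}(1-e^{-y/160})\ge y/500$ on $[0,1]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Part (a).}
In the multinomial scheme, $q=\mathbf 1_S/M$ is a $(1-(1-1/M)^M)$-anchor of load $1$. Thus $n^\star(\alpha)\le K$.

For any scheme with positive ratio, we show that the load-$1$ anchors of $\emptyset,\{1\},\dots,\{K\}$ are affinely independent. Otherwise, two convex combinations with disjoint index sets give the same point $\theta$. One of them puts positive weight on some singleton $\{i\}$, so $F_{\{i\}}(\theta)>0$. The other gives $L_i(\theta)\le0$. This contradicts \eqref{eq:scheme}, and therefore $n\ge K$.

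\textbf{Part (b).}
For the upper bound, use Proposition~\ref{prop:upper} with $b=\lceil\sqrt M\operatorname{artanh}\sqrt\alpha\,\rceil$. For $M\ge M_0$, the lower bound follows from Lemma~\ref{lem:anchor} and Corollary~\ref{cor:law}, with $\lambda=1$, $M'=M$ and $\varepsilon=\alpha-1+1/e$. For $M<M_0$, it follows from $n\ge K\ge2K/M$ once $\kappa_1\le M_0^{-1/2}$.

\textbf{Part (c).}
The simplex of all laws on teams gives the upper bound. For the lower bound, let $\nu$ be a law on $M$-element sets, and put $\theta=\E_\nu\theta_S$, where the $\theta_S$ are $1$-anchors. Then $\E_{\mu_\theta}\chi_D\ge\E_\nu\chi_D$ for every $D$. But $\sum_D\chi_D(A)=2^K-2^{K-|A|}$ is maximal over teams when $|A|=M$, so all these inequalities are equalities.

The numbers $\E\chi_D$ determine $\Pr(A\subseteq C)$ for every $C$, and hence determine the law by M\"obius inversion. Thus $\mu_\theta=\nu$. The map $\nu\mapsto\theta$ is affine and injective, so $n\ge\binom KM-1$.
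\end{proof}

\section{Proof of Proposition~\ref{prop:full}}

\begin{proof}
\textbf{Step 1: the sampler is affine.}
The concave functions $F_D$ have the constant sum $2^K-2^{K-M}$, so each is affine. By M\"obius inversion, each $\mu_\theta(A)$ is affine in $\theta$.

\textbf{Step 2: a rank bound.}
We use a version of the known fact that a low-dimensional affine family of laws carries little information (cf.\ \cite{FMPT}). Let $S,A,A'$ range over $M$-element sets, and let the $\theta_S$ be $\alpha$-anchors. For each $A$, choose $S(A)$ maximizing $\mu_{\theta_S}(A)$. The matrix with entries $\mu_{\theta_{S(A)}}(A')$ is stochastic and has rank at most $n+1$. Its eigenvalues have modulus at most one, so its trace satisfies
\[
\sum_A\max_S\mu_{\theta_S}(A)\le n+1.
\]

\textbf{Step 3: counting overlaps.}
We may assume that $2eM<\alpha K$, since the claim is otherwise trivial. Put $j=\lceil\alpha M/2\rceil$. Under $\mu_{\theta_S}$ we have $\E|A\cap S|\ge\alpha M$, and hence $\Pr(|A\cap S|\ge j)\ge\alpha/2$. For fixed $A$ and uniform $S$,
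\[
\Pr(|A\cap S|\ge j)\le\binom Mj\Bigl(\frac MK\Bigr)^j\le\Bigl(\frac{2eM}{\alpha K}\Bigr)^{\alpha M/2}.
\]
Averaging over $S$ and using Step 2 gives
\[
\frac\alpha2\le\E_S\sum_A\mu_{\theta_S}(A)\mathbf 1\{|A\cap S|\ge j\}
\le(n+1)\Bigl(\frac{2eM}{\alpha K}\Bigr)^{\alpha M/2}.\qedhere
\]
\end{proof}

\end{document}
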